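# Exact Average Age of Information in Multi-Source FCFS M/G/1 Queues with Active Breakdowns and General Server Lifetimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age of information (AoI) analyses of queues with active breakdowns assume an exponential server lifetime, and so ignore wear. We remove this assumption in the stable multi-source first-come, first-served M/G/1 queue, where service resumes after each repair. Lifetimes are i.i.d., are measured in operating time, and may have any distribution with finite mean. Service and repair times are independent of them and have finite second moments. We express the mean waiting time through one auxiliary GI/G/1 queue and derive the exact average AoI of every source. We also prove that a lifetime that is smaller in the convex order yields an AoI that is smaller in the increasing convex order. For a given mean, a constant lifetime is therefore optimal, and the exponential model is conservative for lifetimes that are new better than used in expectation. It can overestimate the average AoI by an arbitrarily large factor.

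**Index Terms.** Age of information, multi-source M/G/1 queue, server wear, Wiener–Hopf factorization, convex order.

## I. Introduction

The age of information (AoI) of a source is the time since the generation of its newest delivered update [1]. When several sources share a server, an outage delays all of them and leaves a backlog that persists after the repair. Freshness may thus depend on how regularly the server fails, and not only on how often.

The average AoI (AAoI) under first-come, first-served (FCFS) service was studied for the M/M/1 queue in [2], and for several sources in [3]. Approximations for the multi-source M/G/1 queue were proposed in [4], and Inoue and Takine [5] found the exact solution. Inoue and Mandjes [6] treated a renewal source with Poisson background traffic. In all these works, service times are independent.

Senthil Kumar *et al.* [7] added active breakdowns, which occur only during service, and evaluated the AAoI along the lines of [4]. Their service and repair times are general, but the server lifetime is exponential. Service times extended by their repairs are then still independent [8], so the exact AAoI follows from [5]. The extensions to tandem [9] and parallel [10] servers also use exponential lifetimes. With any other lifetime, the server carries its wear from packet to packet and across idle periods, and this reduction fails. Adan *et al.* [11] formulated such a queue and obtained its steady state in the exponential case. Phase-type lifetimes fall within the matrix-analytic theory of [12]. For general lifetimes, we know of no formula for the AAoI or even for the mean waiting time.

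This letter asks how wear changes the age, and whether ignoring it is safe. For the model of [7] with general lifetimes and a common repair distribution, the contributions are: (i) the steady-state workload distribution and the mean waiting time; (ii) the exact AAoI of each source; (iii) monotonicity of the AoI in the convex order of the lifetime, with bounds on the error of the exponential model.

Several ideas come from earlier work. Auxiliary GI/G/1 queues were used by Ott [13] for an additional renewal input, and by Sengupta [14] for interruptions that run in calendar time. Our boundary equations have the form of those of an oscillating random walk [15], whose invariant law is due to Borovkov [16] (see also [17]). The optimality of constant lifetimes is in the spirit of Hajek's theorem on regular sequences [18]. Our comparison proof computes one area in two ways, as in [19].

## II. System Model

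We first describe the queue and its stationary version, and then define the AoI.

### A. M/G/1 Queueing Model with a Wearing Server

An FCFS server with an infinite buffer is shared by $N$ Poisson sources. Source $k$ has rate $\lambda_k>0$ and i.i.d. service requirements $S_k>0$ with finite second moment. The server wears only while it is serving. After operating for a lifetime $L>0$, it fails and is repaired for a time $R>0$. It then resumes the interrupted packet as good as new. Lifetimes are i.i.d. with mean $1/\alpha$. Repair times are i.i.d. with mean $r$ and second moment $r_2<\infty$. Arrivals, requirements, lifetimes, and repairs are mutually independent.

For a random variable $V\ge0$, write $V^*(s)=\mathbb E[e^{-sV}]$. Let $V_e$ be its equilibrium version, with transform $(1-V^*(s))/(s\mathbb E[V])$. Put $x^\pm=\max(\pm x,0)$ and

$$
\begin{gathered}
\lambda=\sum_k\lambda_k,\quad \rho_0=\sum_k\lambda_k\mathbb E[S_k],\quad m_2=\sum_k\lambda_k\mathbb E[S_k^2],\quad a(s)=\sum_k\lambda_k\big(1-S_k^*(s)\big),\\
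\kappa=\alpha r,\quad \nu=\alpha\rho_0,\quad h_k=(1+\kappa)\mathbb E[S_k],\quad \rho=(1+\kappa)\rho_0 .
\end{gathered}\tag{1}
$$

We assume $\rho<1$ throughout.

On the operating-time axis, let the failures form a stationary renewal process independent of the packets. Let $Z(u,v]$ be the total repair time of the failures in $(u,v]$. Number the packets by their generation times, with $t_0\le0<t_1$. Packet $n$ occupies the operating interval $(\sigma_{n-1},\sigma_n]$, whose length is its requirement, and $\sigma_0=0$. It is delivered at time

$$
t_n'=\max_{i\le n}\big\{t_i+\sigma_n-\sigma_{i-1}+Z(\sigma_{i-1},\sigma_n]\big\},\tag{2}
$$

which is finite by the law of large numbers.

A shift of real time moves the operating axis by an amount independent of $Z$, so this system is stationary. Deleting the packets generated before $-T$ gives the system started empty at $-T$ with remaining lifetime $L_e$. The two agree from the first idle instant of the stationary system after $-T$. Letting $T\to\infty$ shows that (2) is the steady state and has the dynamics described above.

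By the law of large numbers, the server is operating, under repair, and idle with probabilities $\rho_0$, $\kappa\rho_0$, and $1-\rho$. Failures occur at rate $\nu$. In particular, the availability $P_a=1-\kappa\rho_0$ depends on $L$ only through its mean. Almost surely, no failure falls on a point $\sigma_n$.

### B. Average AoI Definition

Let $\Delta_k(t)$ be $t$ minus the generation time of the newest source-$k$ packet delivered by time $t$. The AAoI is $\Delta_k=\mathbb E[\Delta_k(0)]$, which is also the expected time average over any interval. We write $W$ for the stationary waiting time of a packet before its service begins.

## III. M/G/1 Queue with a Wearing Server: Steady-State Distribution

Consider first the queue without failures, and let $b$ be its busy period. Then $\lambda\mathbb E[b]=\rho_0/(1-\rho_0)$ and $\lambda\mathbb E[b^2]=m_2/(1-\rho_0)^3$. Starting with work $u$, this queue empties at time $C(u)=u+B(u)$, where $B$ is a compound Poisson process with rate $\lambda$ and jumps $b$. For $\operatorname{Re}\eta\ge0$,

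$$
\mathbb E[e^{-\eta C(u)}]=e^{-u\psi(\eta)},\qquad \psi(\eta)-\eta=\lambda\big(1-b^*(\eta)\big)=a(\psi(\eta)).\tag{3}
$$

Clearing the backlog of a repair costs operating time $B(R)$, while the repair supplies a new lifetime $L$. This suggests an *auxiliary GI/G/1 queue* with service times $B(R)$ and interarrival times $L$. Let $X_n$ be the random walk with $X_0=0$ and i.i.d. steps $B(R)-L$. Its drift is $-\delta$, where

$$
\delta=\frac{1-\rho}{\alpha(1-\rho_0)}>0.\tag{4}
$$

The auxiliary waiting time is $Q=\max_{n\ge0}X_n$. The auxiliary idle time $I$ is $-X_n$ at the first $n\ge1$ with $X_n\le0$.

We use the following classical facts [20, Chs. VIII and X]. The quantities $\sum_n\Pr[X_n>0]/n$ and $\mathbb E[Q]=\sum_n\mathbb E[X_n^+]/n$ are finite, and $0<\mathbb E[I]<\infty$. In the closed right half-plane,

$$
Q^*(\eta)=\exp\Big(-\sum_{n\ge1}\tfrac1n\,\mathbb E\big[1-e^{-\eta X_n^+}\big]\Big),\tag{5}
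$$

$$
I^*(\theta)=1-\exp\Big(-\sum_{n\ge1}\tfrac1n\,\mathbb E\big[e^{\theta X_n};X_n\le0\big]\Big).\tag{6}
$$

For imaginary $\eta$, the Wiener–Hopf factorization reads

$$
\big(1-L^*(-\eta)R^*(\psi(\eta)-\eta)\big)\,Q^*(\eta)=-\eta\,\delta\,I_e^*(-\eta).\tag{7}
$$

We describe the unreliable queue by three supplementary variables: the unfinished service requirement $U$, the remaining lifetime $Y$, and the remaining repair time $D$. During a repair, $Y$ is the lifetime that starts next. Outside repairs, $D=0$. Let $U_f>0$ be the value of $U$ at a typical failure, and define

$$
p(\theta)=\mathbb E[e^{-\theta Y}\mid \text{idle}],\qquad F(s,\theta)=\mathbb E\big[e^{-sU-\theta Y-(s+\theta)D}\big].
$$

**Lemma 1.** *For $\operatorname{Re}s\ge0$, $\operatorname{Re}\theta\ge0$, and $w=s+\theta$,*

$$
\big(w-a(s)\big)F(s,\theta)=w(1-\rho)p(\theta)+\nu U_f^*(s)\big(1-L^*(\theta)R^*(w)\big).\tag{8}
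$$

*Proof.* The process $f=e^{-sU-\theta Y-wD}$ is bounded and stationary. Between jumps, its derivative is $wf$ during operation and repair, and zero when the server is idle. Its mean drift is therefore $w(F-(1-\rho)p)$. Arrivals change its mean at rate $-a(s)F$. A failure takes $(Y,D)$ from $(0,0)$ to an independent pair $(L,R)$, which contributes $\nu U_f^*(s)(L^*(\theta)R^*(w)-1)$. The three rates sum to zero. ∎

This one equation determines both $p$ and $U_f^*$. To state the solution, take an empty queue without failures and let it collect arrivals, without serving, for a time $R_1+\dots+R_n$. Then run it for a time $L_1+\dots+L_n$, or until it empties if that is sooner. Let $V_n$ be the work that remains.

**Theorem 2.** *The remaining lifetime of an idle server is distributed as $I_e$, that is, $p=I_e^*$. For $\operatorname{Re}s>0$,*

$$
U_f^*(s)=\frac{(1-\rho_0)\,a(s)}{\rho_0\,(s-a(s))}\exp\Big(-\sum_{n\ge1}\frac{1-V_n^*(s)}{n}\Big),\tag{9}
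$$

$$
U^*(s)=\frac{s}{s-a(s)}\Big(1-\rho+\nu U_f^*(s)\,\frac{1-R^*(a(s))}{a(s)}\Big).\tag{10}
$$

*For real $s$, the exponential factor in (9) equals $Q^*(s-a(s))$. The mean waiting time is*

$$
\mathbb E[W]=\frac{m_2(1-\rho+2\kappa)}{2(1-\rho_0)^2}+\frac{\nu r_2}{2(1-\rho_0)}+\kappa\,\mathbb E[Q].\tag{11}
$$

*Proof.* See Appendix A. ∎

## IV. Multi-Source M/G/1 Queue with a Wearing Server: AoI Analysis

### A. Exact Average AoI

Fix a source $k$. Let $G_k$ and $\Theta_k$ be the generation and delivery times of its first packet generated after time $0$. Let $J_k$ be the expected idle time of the server in $(0,G_k)$. The first assertion below is a standard device, used for example in [10].

**Lemma 3.** *The AoI $\Delta_k(0)$ has the distribution of $\Theta_k$. Moreover,*

$$
\Delta_k=\mathbb E[W]+\frac{\rho}{\lambda_k}+J_k,\tag{12}
$$

$$
\mathbb E[W]+\frac1{\lambda_k}\le\Delta_k\le\mathbb E[W]+\frac1{\lambda_k}+h_k.\tag{13}
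$$

*Proof.* See Appendix B. ∎

It remains to find $J_k$. For $\operatorname{Re}\eta>-\lambda_k$, define $\gamma=\gamma(\eta)$ and $\omega=\omega(\eta)$ by

$$
\gamma=\eta+\omega,\qquad \omega=\lambda-\sum_{j\ne k}\lambda_jS_j^*(\gamma),\qquad \operatorname{Re}\gamma>0.\tag{14}
$$

The solution is unique, because the equation for $\gamma$ is a contraction with constant at most $\rho_0$. It is the function $\psi$ of the queue without source $k$, evaluated at $\lambda_k+\eta$. Hence $e^{-u\gamma(\eta)}$ is the transform of $C(u)$ on the event that no source-$k$ packet arrives before $C(u)$.

Let $\mathcal A_n$ be the event that the busy periods making up the first $n$ steps of $X$ contain no source-$k$ packet. Define

$$
M^*(\theta)=\exp\Big(-\sum_{n\ge1}\tfrac1n\,\mathbb E\big[1-e^{-\theta X_n^-};\mathcal A_n\big]\Big).\tag{15}
$$

Since $\Pr[\mathcal A_n]$ decays geometrically, this is the transform of a compound Poisson law on $[0,\infty)$. For imaginary $\eta$, put

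$$
\Phi_k(\eta)=\frac{M^*(-\eta)}{\lambda_kS_k^*(\gamma)}\Big((1-\rho)I_e^*(-\eta)+\nu U_f^*(\gamma)\,\frac{1-L^*(-\eta)R^*(\omega)}{\omega}\Big).\tag{16}
$$

Every factor is given in terms of the model data by (6), (9), (14), and (15).

**Lemma 4.** *The zeros of $S_k^*(\gamma(\eta))$ are isolated, $\Phi_k$ extends continuously across them, and*

$$
J_k=\frac{\Phi_k(0)}2+\frac1\pi\int_0^\infty\frac{\operatorname{Im}\Phi_k(\mathrm it)}{t}\,\mathrm dt,\tag{17}
$$

*where the integral is improper at both ends.*

*Proof.* See Appendix C. ∎

Combining (11), (12), and (17) gives the AAoI.

**Theorem 5.** *For every lifetime distribution with finite mean, under the assumptions of Section II,*

$$
\Delta_k=\frac{m_2(1-\rho+2\kappa)}{2(1-\rho_0)^2}+\frac{\nu r_2}{2(1-\rho_0)}+\kappa\,\mathbb E[Q]+\frac{\rho}{\lambda_k}+J_k,\tag{18}
$$

*with $J_k$ given by (17). In particular, $\Delta_k$ is finite even if $L$ has infinite variance.*

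For a phase-type lifetime, the integral can be replaced by a finite sum when the roots below are nondegenerate. In this case $L^*$ and $I_e^*$ are read as rational functions.

**Corollary 6.** *Let $L$ be phase-type with $m$ phases and subgenerator $\mathbf T$, and put $\chi(\theta)=\det(\theta\mathbf I-\mathbf T)$. Suppose that $L^*(-\eta)R^*(\omega(\eta))=1$ has $m$ distinct roots $\eta_i$ with $\operatorname{Re}\eta_i>0$ and $\chi(-\eta_i)S_k^*(\gamma(\eta_i))\ne0$. Then*

$$
J_k=\frac{1-\rho}{\lambda_k}\sum_{i=1}^m\frac{I_e^*(-\eta_i)\,\chi(-\eta_i)}{S_k^*(\gamma(\eta_i))\,\chi(0)}\prod_{l\ne i}\frac{\eta_l}{\eta_l-\eta_i}.\tag{19}
$$

*Proof.* See Appendix C. ∎

For an exponential lifetime, $I_e^*(\theta)=\alpha/(\alpha+\theta)$ and $\eta_1=\alpha(1-R^*(\omega))$. With $\omega=\omega(\eta_1)$, formula (18) becomes

$$
\Delta_k^{\exp}=\frac{(1+\kappa)^2m_2+\nu r_2}{2(1-\rho)}+\frac{\rho}{\lambda_k}+\frac{1-\rho}{\lambda_kS_k^*\big(\omega+\alpha(1-R^*(\omega))\big)}.
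$$

This agrees with [5, Corollary 1] applied to the service times extended by their repairs.

### B. Effect of Lifetime Variability

Write $V\le_{\rm cx}V'$ if $\mathbb E[f(V)]\le\mathbb E[f(V')]$ for all convex $f$. Write $V\le_{\rm icx}V'$ if this holds for all increasing convex $f$, or equivalently for all $f(v)=(v-x)^+$. A lifetime is new better than used in expectation (NBUE) if $\mathbb E[L-t\mid L>t]\le\mathbb E[L]$ for all $t\geq 0$ with $\Pr[L>t]>0$. It is NWUE if the reverse inequality holds. An NBUE lifetime is below the exponential of the same mean in the convex order, and an NWUE lifetime is above it [21, Sec. 3.A].

The delivery times (2) are step functions of the lifetimes, so the usual pathwise convexity argument does not apply. The next identity shows that convexity appears after averaging over the position of the failure process.

**Lemma 7.** *Take finitely many pairs $u_i>0$, $z_i\ge0$. Let $R_0,R_1,\dots$ and $L_1,L_2,\dots$ be independent repair times and lifetimes, and put $n(x)=\min\{n\ge0:R_0+\dots+R_n>x\}$. Then*

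$$
\mathbb E\Big[\max_i\big(Z(0,u_i]-z_i\big)^+\Big]=\alpha\,\mathbb E\int_0^{R_0}\max_i\Big(u_i-\sum_{l=1}^{n(y+z_i)}L_l\Big)^+\mathrm dy.\tag{20}
$$

*Proof.* See Appendix D. ∎

**Theorem 8.** *Suppose two systems differ only in their lifetimes, and $L\le_{\rm cx}L'$. Then $\Delta_k(0)\le_{\rm icx}\Delta_k'(0)$ for every $k$. This remains true when the packets, marked by source and requirement, form any stationary ergodic point process independent of $Z$, with $\lambda_k>0$ and $\rho<1$.*

*Proof.* The first assertion of Lemma 3 uses only stationarity and FCFS service, so it suffices to compare $\Theta_k$ and $\Theta_k'$. Condition on all packets. A stationary renewal process is invariant in law under shifts and reflection. By (2), $\Theta_k$ is therefore distributed as $\sup_i\{c_i+Z(0,u_i]\}$, with the same constants $c_i$ and $u_i>0$ in both systems.

Let $H$ and $H'$ be the corresponding maxima over a finite set of indices, and let $\bar c$ be the largest $c_i$ in that set. For $x\ge\bar c$, Lemma 7 with $z_i=x-c_i$ gives $\mathbb E[(H-x)^+]$. Given $y$ and the repair times, the integrand in (20) is a convex function of finitely many independent lifetimes. Replacing them one at a time by copies of $L'$ yields

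$$
\mathbb E[(H-x)^+]\le\mathbb E[(H'-x)^+].
$$

For $x<\bar c$, both sides exceed their values at $\bar c$ by $\bar c-x$, because $H,H'\ge\bar c$. The inequality thus holds for all $x$. Monotone convergence in the index set, followed by averaging over the packets, completes the proof. ∎

For a given mean lifetime, a constant lifetime therefore minimizes every expected increasing convex age penalty, for all sources at once. The exponential model gives an upper bound for NBUE servers and a lower bound for NWUE servers. With Poisson sources, its error can be quantified.

**Corollary 9.** *Under the assumptions of Section II, let $L$ have finite squared coefficient of variation $c^2$. Then*

$$
\Delta_k=\Delta_k^{\exp}+\frac{r(1-\rho_0)(c^2-1)}{2(1-\rho)}+\varepsilon_k,\qquad \varepsilon_k\le r+h_k.\tag{21}
$$

*If $L$ is NBUE, then also $\varepsilon_k\ge-h_k$.*

*Proof.* Marshall's identity for the GI/G/1 queue [20, Ch. X] states that

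$$
\mathbb E[Q]=\frac{\operatorname{Var}L+\operatorname{Var}B(R)+\delta^2}{2\delta}-\mathbb E[I_e].\tag{22}
$$

In the exponential case, $\mathbb E[I_e]=1/\alpha$. Subtracting the two instances of (18) and using (4) gives (21) with

$$
\varepsilon_k=r\big(1-\alpha\mathbb E[I_e]\big)+J_k-J_k^{\exp}.
$$

By (12) and (13), $|J_k-J_k^{\exp}|\le h_k$, which proves the upper bound. By Theorem 2, the law of $I_e$ is a mixture of residual lifetime laws. Hence $\mathbb E[I_e]\le1/\alpha$ for an NBUE lifetime, which proves the lower bound. ∎

## V. Numerical Results and Discussions

We evaluate the formulas for two sources with $\lambda_1=\lambda_2=0.25$ and exponential requirements of mean $1$. Repairs take the constant time $80$, and the mean lifetime is $100$. For every lifetime distribution, $\rho=0.9$, $P_a=0.6$, $\delta=20$, and $\operatorname{Var}B(R)=640$. Formula (11) reads $\mathbb E[W]=35.4+0.8\,\mathbb E[Q]$.

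Table I compares four lifetimes. The hyper-exponential law $H_2$ has rates $0.018$ and $0.002$, with weights $0.9$ and $0.1$. For the two-phase laws, continuing (7) analytically gives $I_e^*(\theta)=(1+\theta/\xi)\chi(0)/\chi(\theta)$, where $\xi>0$ solves $L^*(-\xi)R^*(\psi(\xi)-\xi)=1$. The roots are $\xi\approx0.02741$ for Erlang-2 and $\xi\approx0.01119$ for $H_2$, and the entries follow from (18), (19), and (22). For the constant lifetime, we use (13) and Kingman's bound $\mathbb E[Q]\le(\operatorname{Var}L+\operatorname{Var}B(R))/(2\delta)$.

**Table I.** AAoI at equal load and availability.

| Lifetime | $c^2$ | $\mathbb E[Q]$ | $\Delta_1$ |
|---|---|---|---|
| Constant | 0 | at most 16 | between 39.4 and 54.0 |
| Erlang-2 | 0.5 | 87.5 | 109.5 |
| Exponential | 1 | 176.0 | 180.3 |
| $H_2$ | 4.56 | 698.7 | 598.5 |

The four servers have the same failure frequency, repair time, and availability, yet their AAoI values span more than a factor of ten.

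The overestimate made by the exponential model can be arbitrarily large. Keep $R=r$ constant, multiply all arrival rates by $n$, and divide all requirements by $n$. As $n\to\infty$, the quantities $m_2$, $h_k$, $1/\lambda_k$, and $\operatorname{Var}B(R)=rm_2/(1-\rho_0)^3$ vanish. For a constant lifetime, Kingman's bound then gives $\mathbb E[Q]\to0$. By (11) and (13),

$$
\Delta_k^{\rm const}\to\frac{\kappa\rho_0r}{2(1-\rho_0)}<\frac r2,\qquad \Delta_k^{\exp}\to\frac{\kappa\rho_0r}{2(1-\rho)}.
$$

The ratio of the limits is $(1-\rho_0)/(1-\rho)$, which is unbounded as $\rho\uparrow1$ with $\kappa$ fixed. In this regime, a server with a constant lifetime clears each backlog before it fails again, whereas a memoryless server lets backlogs accumulate.

## VI. Conclusion

We determined the AAoI of a multi-source FCFS M/G/1 queue with active breakdowns and general i.i.d. lifetimes. Up to one mean service time including repairs, the shape of the lifetime distribution acts only through the mean waiting time of an auxiliary GI/G/1 queue. We also showed that the AoI increases, in the increasing convex order, with the variability of the lifetime, even for correlated sources. Repair times that depend on the source or on the preceding lifetime are not covered. The latter case would be needed to optimize preventive maintenance.

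## Appendix A: Proof of Theorem 2

*Step 1: The boundary identity.* For imaginary $\eta$, take $s=\psi(\eta)$ and $\theta=-\eta$ in (8). By (3), $w=a(s)=\lambda\mathbb E[b]\,\eta\,b_e^*(\eta)$, so the left side vanishes. Multiply by $Q^*(\eta)$, apply (7), and use $\lambda\mathbb E[b](1-\rho)=\nu\delta$. This gives

$$
b_e^*(\eta)\,Q^*(\eta)\,p(-\eta)=U_f^*(\psi(\eta))\,I_e^*(-\eta).\tag{23}
$$

Define

$$
g(\eta)=\frac{U_f^*(\psi(\eta))}{b_e^*(\eta)Q^*(\eta)}\quad(\operatorname{Re}\eta\ge0),\qquad g(\eta)=\frac{p(-\eta)}{I_e^*(-\eta)}\quad(\operatorname{Re}\eta\le0).
$$

By (5), $1/Q^*$ is bounded in the closed right half-plane. The denominators can therefore vanish only at imaginary points $\eta_0\ne0$ with $b^*(\eta_0)=1$ or $I^*(-\eta_0)=1$. These points form a discrete set. By (23) and Morera's theorem, $g$ is holomorphic elsewhere, and $g(0)=1$.

*Step 2: The singularities are removable.* The variables $b$ and $I$ have finite positive means. Near $\eta_0$, each denominator therefore has modulus at least a constant times $|\eta-\eta_0|$ in its closed half-plane. Thus $g$ has at most a simple pole at $\eta_0$. If only one denominator vanishes, $g$ is bounded on the other side, so there is no pole.

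Suppose both vanish, and put $d=2\pi/|\eta_0|$. Then $b\in d\mathbb Z$ almost surely. Given its first requirement, a busy period contains only that packet with positive probability. Hence all requirements lie in $d\mathbb Z$. Also, (7) gives $L^*(-\eta_0)=1$, so $L\in d\mathbb Z$.

The stationary failure points then have the form $O+dn_j$, where $O$ is uniform on $(0,d)$ and independent of the integers $n_j$. Since all $\sigma_n\in d\mathbb Z$, the delivery times (2) do not depend on $O$. If the server is idle at time $0$, then $Y\in O+d\mathbb Z$. It follows that $p(-\eta_0)=\mathbb E[e^{\eta_0O}]=0$, so the residue is zero. Thus $g$ is entire.

*Step 3: The function $g$ is constant.* For $\operatorname{Re}\eta>0$, concavity gives

$$
|1-b^*(\eta)|\ge1-b^*(\operatorname{Re}\eta)\ge\big(1-b^*(1)\big)\min(1,\operatorname{Re}\eta).
$$

The same holds for $I$. Hence $|g(\eta)|\le K|\eta|(1+1/|\operatorname{Re}\eta|)$ for some constant $K$. On the circle $|\eta|=T$ we have $|1+\eta^2/T^2|=2|\operatorname{Re}\eta|/T$, so

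$$
|(1+\eta^2/T^2)\,g(\eta)|\le2K(1+T).
$$

By the maximum principle, $|g|\le\frac83K(1+T)$ on $|\eta|\le T/2$. Therefore $g$ is affine. Since $U_f>0$, we have $g(\eta)/\eta\to0$ as $\eta\to+\infty$. Thus $g\equiv1$, that is,

$$
p=I_e^*,\qquad U_f^*(\psi(\eta))=b_e^*(\eta)\,Q^*(\eta).\tag{24}
$$

*Step 4: The workload.* For real $s>0$, take $\eta=s-a(s)$, so that $\psi(\eta)=s$. By (3), $b_e^*(\eta)$ is the prefactor in (9). The time needed to clear the work collected during a time $x$ is distributed as $B(x)$. By the Markov property, $X_n^+$ is thus distributed as $C(V_n)$, and $\mathbb E[e^{-\eta X_n^+}]=V_n^*(s)$. Now (5) and (24) give (9) for real $s$. The formula extends analytically to $\operatorname{Re}s>0$, because $|a(s)|\le\rho_0|s|$ and $|1-V_n^*(s)|\le2\Pr[X_n>0]$.

Balancing the rates of change of $e^{-sU}$ gives $s\,\mathbb E[e^{-sU};\text{operating}]=a(s)U^*(s)$. During a repair, $U$ changes only through arrivals, so

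$$
\mathbb E[e^{-sU};\text{repair}]=\nu U_f^*(s)\,\mathbb E\int_0^Re^{-a(s)x}\,\mathrm dx.
$$

Adding these two contributions and the idle probability $1-\rho$, and solving for $U^*(s)$, gives (10).

*Step 5: The mean waiting time.* Differentiating (24) and (10) at zero yields

$$
\mathbb E[U_f]=\frac{m_2}{2\rho_0(1-\rho_0)}+(1-\rho_0)\mathbb E[Q],\qquad
\mathbb E[U]=\frac{m_2+\nu\big(2r\,\mathbb E[U_f]+\rho_0r_2\big)}{2(1-\rho_0)}.
$$

A packet with requirement $x$ contributes $xW$ to $\int U\,\mathrm dt$ while it waits, and $W$ is independent of $x$. It contributes $x^2/2$ while being served. Since $Z$ is stationary and independent of the packets, its mean contribution during its own repairs is $\int_0^x\kappa(x-u)\,\mathrm du=\kappa x^2/2$. Campbell's formula therefore gives

$$
\mathbb E[U]=\rho_0\mathbb E[W]+(1+\kappa)m_2/2.
$$

Solving for $\mathbb E[W]$ gives (11). ∎

## Appendix B: Proof of Lemma 3

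Under FCFS service, almost surely $\Delta_k(x)>x$ if and only if $\Theta_k>x$. Stationarity gives $\Pr[\Delta_k(0)>x]=\Pr[\Theta_k>x]$.

The interval $(0,\Theta_k)$ consists of three parts. The first is spent on the packets present at time $0$, including their repairs. Its mean is $\mathbb E[W]$, since Poisson arrivals see time averages. The second is spent on the packets generated in $(0,G_k]$. By the stationarity and independence of $Z$, its mean is

$$
(1+\kappa)\Big(\mathbb E[S_k]+\frac1{\lambda_k}\sum_{j\ne k}\lambda_j\mathbb E[S_j]\Big)=\frac{\rho}{\lambda_k}.
$$

The third part is idle time, all of which precedes $G_k$. This proves (12).

Now switch source $k$ off at time $0$, and let $\pi(t)$ be the idle probability of this modified system. The time $G_k$ is exponential and independent of it, so $J_k=\int_0^\infty e^{-\lambda_kt}\pi(t)\,\mathrm dt$.

Let $A(v)$ be the work arriving in $[t-v,t]$. Let $\sigma$ be the operating time at which the work that has arrived by $t$ ends. By (2), the server is idle at $t$ exactly when

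$$
A(v)+Z(\sigma-A(v),\sigma]\le v\quad\text{for all }v>0.
$$

Given the packets, the law of the process $u\mapsto Z(\sigma-u,\sigma]$ does not depend on them. The conditional idle probability is therefore nonincreasing in $A(\cdot)$. Comparing with the systems in which source $k$ is always on and always off gives

$$
1-\rho\le\pi(t)\le1-\rho+\lambda_kh_k.
$$

Integrating and substituting in (12) proves (13). ∎

## Appendix C: Proofs of Lemma 4 and Corollary 6

*Proof of Lemma 4.* In the system with source $k$ switched off at time $0$, define

$$
\hat J(\theta)=\mathbb E\int_0^\infty e^{-\lambda_kt-\theta Y(t)}\mathbf 1\{\text{idle at }t\}\,\mathrm dt,\qquad
\hat U(s)=\mathbb E\sum_{\text{failures at }t>0}e^{-\lambda_kt-sU(t)}.
$$

Both are transforms of finite measures on $(0,\infty)$. For $\hat U$, finiteness follows from the linear growth of the renewal function of $L$. Also, $\hat J(0)=J_k$.

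Let $\eta$ be imaginary, and consider the process $e^{-\lambda_kt-\gamma U+\eta Y-\omega D}$. Its initial mean is $F(\gamma,-\eta)$, and it tends to zero. We compute its mean change as in Lemma 1. By (14), discounting and arrivals together contribute the relative rate $-\omega$. Operation or repair contributes $+\omega$. Only idle periods and failures remain, and integration over $(0,\infty)$ gives

$$
F(\gamma,-\eta)=\omega\,\hat J(-\eta)+\hat U(\gamma)\big(1-L^*(-\eta)R^*(\omega)\big).\tag{25}
$$

On the other hand, $\omega-a(\gamma)=\lambda_kS_k^*(\gamma)$. Hence (8) and Theorem 2 give

$$
\lambda_kS_k^*(\gamma)F(\gamma,-\eta)=\omega(1-\rho)I_e^*(-\eta)+\nu U_f^*(\gamma)\big(1-L^*(-\eta)R^*(\omega)\big).\tag{26}
$$

The function $S_k^*(\gamma(\eta))$ is analytic for $\operatorname{Re}\eta>-\lambda_k$ and positive at $0$, so its zeros are isolated. By (26), $\Phi_k(\eta)=F(\gamma,-\eta)M^*(-\eta)/\omega$. This is continuous on the imaginary axis, since $\operatorname{Re}\omega\ge\lambda_k$.

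A busy period started by source $j\ne k$ has transform $S_j^*(\gamma)$ on the event that it contains no source-$k$ packet. It follows that $\mathbb E[e^{-\eta X_n};\mathcal A_n]=(L^*(-\eta)R^*(\omega))^n$. Here $|R^*(\omega)|\le R^*(\lambda_k)<1$, so we may use $1-z=\exp(-\sum_nz^n/n)$. With (15) and (25), this gives

$$
\Phi_k(\eta)=\hat J(-\eta)M^*(-\eta)+\frac{\hat U(\gamma)}{\omega}\exp\Big(-\sum_{n\ge1}\tfrac1n\,\mathbb E\big[e^{-\eta X_n^+};\mathcal A_n\big]\Big).\tag{27}
$$

View each term as a transform $\int e^{-\eta x}\mu(\mathrm dx)$. The first comes from a measure on $(-\infty,0)$ of mass $J_k$. The second has three factors:

- $\hat U(\gamma(\eta))$ comes from a finite measure on $(0,\infty)$, because $C(u)\ge u$.
- $1/\omega=\lambda^{-1}\sum_{n\ge0}\big(\sum_{j\ne k}\lambda_jS_j^*(\gamma)/\lambda\big)^n$ comes from a finite measure on $[0,\infty)$.
- The exponential comes from a finite signed measure on $[0,\infty)$, by its power series.

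Thus $\Phi_k$ is the transform of a finite real signed measure $\mu$ with $\mu(\{0\})=0$ and $\mu((-\infty,0))=J_k$. The integrals $\int_\epsilon^T\sin(tx)\,\mathrm dt/t$ are uniformly bounded and converge to $\frac\pi2\operatorname{sgn}x$ as $\epsilon\to0$ and $T\to\infty$. Dominated convergence gives (17). ∎

*Proof of Corollary 6.* Track the phase of the current lifetime, using the initial phase of the next lifetime during a repair. Given this phase and the past, the transform of $Y$ is a polynomial of degree less than $m$ divided by $\chi$. Hence $\chi\hat J$ and $\chi p=\chi I_e^*$ are polynomials of degree less than $m$. Likewise, $\chi(-\eta)F(\gamma,-\eta)$ is a finite sum of polynomials multiplied by terms $\mathbb E[e^{-\gamma U-\omega D};\text{phase}]$.

After multiplication by $\chi(-\eta)$, both sides of (25) and (26) are therefore analytic for $\operatorname{Re}\eta>0$ and continuous up to the imaginary axis. By the reflection principle and the identity theorem, both equations hold in that half-plane. At $\eta_i$ their last terms vanish, so

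$$
\hat J(-\eta_i)=\frac{(1-\rho)\,I_e^*(-\eta_i)}{\lambda_kS_k^*(\gamma(\eta_i))}.
$$

Lagrange interpolation of $\chi\hat J$ at the points $-\eta_i$, evaluated at $0$, gives (19). ∎

## Appendix D: Proof of Lemma 7

Let $0<\tau_1<\tau_2<\dots$ be the failure points on the operating axis, with repair times $R_1,R_2,\dots$. Lay these repairs end to end on $[0,\infty)$. Then $\max_i(Z(0,u_i]-z_i)^+$ is the length of the set

$$
\{x\ge0:\ x+z_i<Z(0,u_i]\text{ for some }i\}.
$$

Put $n_j(x)=\min\{n\ge0:R_j+\dots+R_{j+n}>x\}$. The point at offset $y\in[0,R_j)$ within the $j$-th repair belongs to this set exactly when $\tau_{j+n_j(y+z_i)}\le u_i$ for some $i$. Equivalently, $\tau_j\le\ell_j(y)$, where

$$
\ell_j(y)=\max_i\big(u_i-(\tau_{j+n_j(y+z_i)}-\tau_j)\big)^+ .
$$

Consequently,

$$
\max_i\big(Z(0,u_i]-z_i\big)^+=\sum_{j\ge1}\int_0^{R_j}\mathbf 1\{\tau_j\le\ell_j(y)\}\,\mathrm dy.
$$

The pair $(R_j,\ell_j(\cdot))$ is independent of $\tau_j$, and its law does not depend on $j$. By stationarity, $\sum_{j\ge1}\Pr[\tau_j\le\ell]=\alpha\ell$ for every $\ell\ge0$. The expectation of the last display is therefore $\alpha\,\mathbb E\int_0^{R_1}\ell_1(y)\,\mathrm dy$, which is (20). ∎

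## References

[1] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] R. D. Yates and S. K. Kaul, "The age of information: Real-time status updating by multiple sources," *IEEE Trans. Inf. Theory*, vol. 65, no. 3, 2019.

[4] M. Moltafet, M. Leinonen, and M. Codreanu, "On the age of information in multi-source queueing models," *IEEE Trans. Commun.*, vol. 68, no. 8, 2020.

[5] Y. Inoue and T. Takine, "Exact analysis of the age of information in the multi-source M/GI/1 queueing system," arXiv:2404.05167, 2024.

[6] Y. Inoue and M. Mandjes, "Characterizing the age of information with multiple coexisting data streams," arXiv:2404.15623, 2024.

[7] M. Senthil Kumar, A. Dadlani, M. Moradian, A. Khonsari, and T. A. Tsiftsis, "On the age of status updates in unreliable multi-source M/G/1 queueing systems," *IEEE Commun. Lett.*, vol. 27, no. 2, 2023; arXiv:2208.01619.

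[8] D. P. Gaver, "A waiting line with interrupted service, including priorities," *J. Roy. Statist. Soc. B*, vol. 24, 1962.

[9] M. Senthil Kumar, A. Dadlani, and H. Tabassum, "Age of information in unreliable tandem queues," *IEEE Commun. Lett.*, vol. 29, no. 10, 2025.

[10] A. Dadlani, M. Senthil Kumar, O. Ardakanian, and I. Nikolaidis, "Age of information in updating systems with unreliable parallel servers," arXiv:2612.19341, 2026.

[11] I. Adan, O. Boxma, D. Claeys, and O. Kella, "A queueing system with vacations after a random amount of work," *SIAM J. Appl. Math.*, vol. 78, no. 3, 2018.

[12] M. F. Neuts, *Structured Stochastic Matrices of M/G/1 Type and Their Applications*. Marcel Dekker, 1989.

[13] T. J. Ott, "On the M/G/1 queue with additional inputs," *J. Appl. Probab.*, vol. 21, 1984.

[14] B. Sengupta, "A queue with service interruptions in an alternating random environment," *Oper. Res.*, vol. 38, 1990.

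[15] J. H. B. Kemperman, "The oscillating random walk," *Stochastic Process. Appl.*, vol. 2, 1974.

[16] A. A. Borovkov, "A limit distribution for an oscillating random walk," *Theory Probab. Appl.*, vol. 25, 1981.

[17] V. Vysotsky, "Stationary switching random walks," arXiv:2403.04620, 2024.

[18] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, 1985.

[19] P. W. Glynn and W. Whitt, "Extensions of the queueing relations $L=\lambda W$ and $H=\lambda G$," *Oper. Res.*, vol. 37, 1989.

[20] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[21] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.
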